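# A Spectral Law for Untimed Motion Planning of Inertial Robots in Open Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how quickly a team of robots with bounded acceleration can be rearranged when its safety may not depend on timing. The robots are identical, can perform fast rest-to-rest motions along the coordinate axes, and are small compared with the boxes of an obstacle-free grid of dimension at least two. If all displacements are within a constant factor of $d$, the optimal makespan has order $\sqrt d+d/V+\sqrt\lambda$. Here $V$ is the top speed and $\lambda$ is the largest eigenvalue of a Green matrix of the starts and goals. This holds for every such instance, with constants independent of the number and arrangement of the robots. The lower bound covers every causal controller that stays safe when robots are slowed by a fixed fraction, including policies on parallel compositions of maneuver automata. The upper bound is attained by an event-driven policy computed in time polynomial in $d$ and the number of robots. For arbitrary displacements up to $d$, this policy is within a factor $O(\log 2d)$ of optimal.

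## I. Introduction

This paper concerns the time that a team of robots needs to reach its goals when the robots cannot be trusted to keep pace with one another.

Vukosavljev, Kroeze, Schoellig and Broucke [1] developed a framework for this situation. Each robot executes feedback motion primitives on a grid, subject to a maneuver automaton. The parallel composition of these automata lets the robots cross box faces in any order, and the high level policy must be safe for every order. The resulting controller is *untimed*. Their optimal policy is computed on a product automaton of size exponential in the number of robots, while their cheaper alternatives move one robot at a time.

Two questions follow. How fast can an untimed controller be, if its primitives may be arbitrarily rich? Can a nearly fastest controller be found without exploring the product?

We address both questions for robots with bounded acceleration and top speed $V$ in open space. The robots must have fast rest-to-rest motions along the axes, and their diameter must be a sufficiently small fixed fraction of a box. For starts $a_i$ and goals $b_i$ in $\mathbb Z^p$, $p\ge2$, define

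$$
\lambda=\sup_{\varphi}\frac{\sum_i(\varphi(a_i)-\varphi(b_i))^2}{\mathcal E(\varphi)},\qquad 
\mathcal E(\varphi)=\sum_{\{x,x'\}}(\varphi(x)-\varphi(x'))^2. \tag{1}
$$

The last sum runs over lattice edges, and $\varphi\ne0$ has finite support. If all displacements are comparable to $d$, we show that the best makespan satisfies

$$
T^*\asymp \sqrt d+\frac dV+\sqrt\lambda. \tag{2}
$$

The first two terms are the travel time of a single robot. The third accounts for all interaction among the robots.

There are three main contributions. First, we prove that tolerating any fixed fraction of slowdown bounds the number of robots per unit volume that can travel at each speed. No spacing rule is assumed, and the controller may react to delays by steering around them. Second, we construct in polynomial time a policy that matches the resulting lower bound. It is within a constant factor of optimal for comparable displacements, and within a logarithmic factor in general. Finally, we identify the common value of the two bounds with (2). As a consequence, when there is no speed limit, a dense formation that could be translated in time $O(\sqrt d)$ with exact timing needs time of order $d$ without it.

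The next section reviews related work, and Section III states the problem. Section IV introduces the modules of the controller. Section V states the main theorem and proves the lower bound. Section VI composes the modules to obtain the upper bound. Section VII gives applications, and Section VIII concludes.

***Notation.*** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the maximum norm. Points of $\mathbb Z^p$ are *sites*, and the *box* of a site $a$ is $a+[-\frac12,\frac12]^p$. A cube of sites whose side is a power of two has *dyadic cubes*, obtained by repeated halving and including the cube itself. The side of $Q$ is $R_Q$. We set

$$\tau(\ell)=\sqrt\ell+\ell/V.$$

Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on the parameters $p,\kappa,\delta,\beta$ of Section III. They never depend on $V$ or on the instance.

## II. Related Literature

### A. Graph Search and Trajectory Planning

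Demaine et al. [2] showed that well-separated labeled robots of unit speed can be rearranged in the plane in time $O(d)$. Guo and Yu [3] obtained small asymptotic approximation ratios for random grid instances. These models have no inertia. When $V=1$, our bounds also give the order $d$, so their new content lies in the range of large $V$. Recent planners handle large fleets with dynamics by computing timed plans [4], [5]. To our knowledge, no earlier work determines the optimal order of the makespan for inertial robots under uncertain timing.

### B. Untimed Execution

Besides [1], plans that tolerate delays are studied in [6], [7]. Our rule for executing a schedule by precedence is the action dependency method of [6]. Speed-dependent safety distances are standard [9], and Sharma et al. [8] derive scaling laws for transfer time from such a rule. In those works the spacing rule is part of the model. Here a spacing bound is derived for all controllers, and the resulting law distinguishes individual instances.

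### C. Potential Theory and Routing

The quantity (1) is the constant in a trace inequality. Its comparison with a dyadic energy is a discrete counterpart of results of Kerman and Sawyer [10] and Hedberg and Wolff [11]. The upper bound borrows Calderón–Zygmund cubes, the stopping argument of John and Nirenberg [12], van der Corput's sequence, and routing through random intermediate points [13]. The only result used without proof in the main theorem is the rounding theorem of [14].

## III. Problem Statement

Consider $N$ copies of the control system

$$\dot x=f(x,u),\qquad y=h(x)\in\mathbb R^p,\qquad p\ge2,$$

where $y$ is the position.

**Assumption III.1.** There are $V\in[1,\infty]$ and $\kappa>0$ with the following properties.

1. The system is invariant under translations of $y$ and has an equilibrium, called *rest*. Admissible trajectories can be concatenated at rest.
2. Along every admissible trajectory, $\dot y$ is 1-Lipschitz and $|\dot y|\le V$.
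3. For every axis-parallel segment of length $\ell$, an admissible rest-to-rest trajectory goes from either end to the other, stays on the segment, and takes time at most $\kappa(1+\tau(\ell))$. We call it a *hop*.

An *instance* consists of distinct start sites $a_1,\dots,a_N$ and distinct goal sites $b_1,\dots,b_N$, with $d=\max_i\|a_i-b_i\|\ge1$. Robot $i$ begins at rest at $a_i$. There are no obstacles.

To model uncertain timing, fix $\beta\in(0,1)$. A *rate signal* is a piecewise constant function $\omega:[0,\infty)\to[1-\beta,1]^N$. Under this signal,

$$\dot x_i=\omega_i(t)f(x_i,u_i),$$

so robot $i$ follows an admissible trajectory on its own clock $\int\omega_i$. The *nominal run* is the one with $\omega\equiv1$.

A *controller* assigns inputs to every rate signal, such that the inputs up to time $t$ depend only on the signal up to time $t$. It may be centralized, have memory, and observe all states and rates. Given a robot diameter $\delta>0$, it is *$\beta$-safe* if $|y_i(t)-y_{i'}(t)|\ge\delta$ for all $i\ne i'$, all times, and all rate signals. Its *makespan* is the time after which every robot stays in its goal box in the nominal run.

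**Problem III.1 (Untimed Reach-Avoid).** Determine the infimum $T^*$ of the makespans of $\beta$-safe controllers, and find a controller whose makespan is comparable to $T^*$.

**Remark III.1.** Our lower bound uses safety only through the fact that a unit cube contains a bounded number of robots. It therefore covers the safe policies of [1], for any maneuver automata of such a system. Slowing a robot does not change its orbit under its current primitive. The composed automaton has an event for any subset of robots reaching their guards, with the others contributing the empty label. Thus a slowed execution is still a run of the product automaton, and no two robots are ever assigned to the same box. The box size then takes the place of $\delta$ in the constants.

## IV. Modular Framework

The controller is built from three modules. *Moves* are the low level motions. *Schedules* arrange moves without conflict. *Transfers* are schedules that rearrange a group of robots inside one cube. All constants concerning schedules depend only on $p$.

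### A. Moves

Let $n_b$ be a sufficiently large integer depending only on $p$, and put $\delta_0=1/(2n_b+2)$. Each site $a$ has $n_b$ parking *bays*, at the points

$$a+\delta_0(me_1+e_2),\qquad 1\le m\le n_b.$$

A robot gets from a bay to $a$ by hopping in the direction $-e_2$ and then $-e_1$.

In a *move* of length $\ell\ge1$, a robot leaves its bay at $a$, hops along an axis to a site $a'$ at distance $\ell$, and enters a free bay there. The move *reserves* all sites on the segment from $a$ to $a'$.

### B. Schedules

**Definition IV.1.** A *schedule* gives each robot a finite sequence of consecutive moves, and allots a time interval of length $\tau(\ell)$ to each move of length $\ell$. Moves that overlap in time reserve disjoint sets of sites. At most $n_b$ robots are parked at a site at any time. The *length* of the schedule is the time at which its last interval ends.

The time reversal of a schedule is again a schedule.

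A schedule is executed without a clock. Each robot first enters a bay at its start. A move then begins as soon as all earlier moves that share a site with it have finished. When all moves have finished, each robot returns to the center of its box.

**Lemma IV.1.** If $\delta\le\delta_0$, this execution is $\beta$-safe for every $\beta$. A schedule of length $L$ is completed in nominal time $O(1+L)$.

*Proof.* Moves that share a site are executed one at a time and in their scheduled order, so a bay is free whenever one is needed. Parked robots are at least $\delta_0$ apart. A moving robot keeps distance at least $\delta_0$ from all bays other than its own two, and from all boxes that it has not reserved. The same holds for the initial and final motions. This proves safety.

A move takes nominal time at most $C\tau(\ell)$. By induction on the scheduled order, a move scheduled to end at time $t$ ends by time $C(1+t)$. ∎

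### C. Transfers

A *placement* assigns a site to each robot of a group. For $F\ge1$, it is *$F$-thin* if every dyadic cube $Q$ contains at most $FR_Q^{p-1}$ of the robots. For example, a placement with at most $F$ robots on each line parallel to $e_1$ is $F$-thin.

We use the following form of the rounding theorem of Karp et al. [14].

**Lemma IV.2.** Suppose that each robot has a probability distribution on finitely many options, and that each option uses at most $\Delta$ resources. One can select, in polynomial time, one option of positive probability for each robot so that the use of every resource exceeds its expectation by at most $\Delta$.

The next result rearranges thin placements while keeping out of regions where other robots are at work. Its proof is in the appendix.

**Lemma IV.3.** There is $\varepsilon=\varepsilon(p)\in(0,1)$ with the following property. Let the sources and the targets of a group be $F$-thin placements in a dyadic cube $Q$ of side $R$, each with at most four robots per site. Let $\mathcal Z$ be a family of disjoint dyadic cubes. Suppose that every dyadic cube $Q'\subseteq Q$ containing a source or a target satisfies

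$$\sum_{Z\in\mathcal Z,\ Z\cap Q'\ne\emptyset}R_Z^{p-1}\le\varepsilon R_{Q'}^{p-1}. \tag{3}$$

Then a schedule of length $O(\sqrt{FR}+R/V)$ takes every robot from its source to its target. It reserves only sites of $Q\setminus\bigcup\mathcal Z$, and it parks $O(1)$ robots per site. It is a succession of *rounds*, each of length $O(1+\tau(R/F))$, between which no move is in progress. It is computable in time polynomial in $R$ and the number of robots.

## V. Main Results

Group the robots into the *classes*

$$I_j=\{i:2^j\le\|a_i-b_i\|<2^{j+1}\}.$$

Let $\sigma\le1+\log_2d$ be the number of nonempty classes. For each of them, let $\lambda_j$ be the quantity (1) with the sum restricted to $I_j$, and put

$$\Phi_j=\tau(2^j)+\sqrt{\lambda_j}.$$

**Theorem V.1.** Suppose that Assumption III.1 holds, $p\ge2$, $0<\delta\le\delta_0(p)$ and $0<\beta<1$. For every obstacle-free instance:

1. Every $\beta$-safe controller has makespan $\gtrsim\max_j\Phi_j$.
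2. A deterministic algorithm, polynomial in $N$ and $d$ for fixed $p$, computes a schedule whose execution is safe for every $\beta$ and has makespan $\lesssim\sum_j\Phi_j$.

This controller is within a factor $O(\sigma)$ of optimal, and

$$\sigma^{-1}\big(\tau(d)+\sqrt\lambda\big)\lesssim T^*\lesssim\sigma\big(\tau(d)+\sqrt\lambda\big).$$

In particular, (2) holds whenever the nonzero displacements are within a fixed factor of one another, with constants depending also on that factor.

**Remark V.1.** If $G$ is the fundamental solution of the lattice Laplacian, then $\lambda$ is the largest eigenvalue of the $N\times N$ matrix with entries

$$G(a_i-a_{i'})-G(a_i-b_{i'})-G(b_i-a_{i'})+G(b_i-b_{i'}).$$

The proof passes through a dyadic energy. Lemmas V.1 and V.2 show that this energy bounds the makespan from below. Lemma V.3 attains the bound, and Lemma V.4 relates it to $\lambda$.

A *job* is a nonempty subset of one class $I_j$ whose starts and goals all lie in a cube $Q_0$ of side $D=2^{j+2}$. For a nonempty set of sites $X\subseteq Q_0$, let $\mu(Q)$ be the number of its points in $Q$, and define

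$$E(Q)=\sum_{Q'\subseteq Q}\mu(Q')^2R_{Q'}^{2-p},\qquad \Lambda(X)=\max_{\mu(Q)>0}\frac{E(Q)}{\mu(Q)}. \tag{4}$$

All cubes here are dyadic cubes of $Q_0$. For a job with start set $A$ and goal set $B$, put

$$\Psi=\tau(D)+\sqrt{\Lambda(A)}+\sqrt{\Lambda(B)}.$$

The ratio in (4) equals one on an occupied site. If it is at most $M$ on the cubes of side $R/2$, then every cube of side $R$ has $\mu(Q)R^{2-p}\le4M$, and hence has ratio at most $5M$. Therefore

$$\Lambda(X)\lesssim1+\max_{R_Q\le D/16}\frac{E(Q)}{\mu(Q)}, \tag{5}$$

where an empty maximum is zero. If $R_Q\le D/16$, every robot of the job has displacement at least $4R_Q$.

**Lemma V.1.** Consider the nominal run of a $\beta$-safe controller. At any time, for any $v>0$, a cube of side $L\ge\max(1,v^2)$ contains $O(L^p/v^2)$ robots with speed in $[v,2v)$.

*Proof.* For $v\le1$ this follows from the separation of the robots. Let $v>1$. We show that a rate signal can collect many fast robots on one moving hyperplane.

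Put $\eta=\beta v/(16\sqrt p)$. Each robot in question has a velocity component of magnitude at least $v/\sqrt p$. Divide the robots into groups according to:

- the axis and sign of such a component;
- its value, using intervals of length $\eta$;
- the position, using cubes of side $\beta^2v^2/(64p)$.

There are $O((L/v^2)^p)$ groups. It suffices to show that each has $O(v^{2p-2})$ members.

Fix a group. By symmetry, its first velocity components lie in $[w+\eta,w+2\eta]$, where $w\ge7v/(8\sqrt p)$. During the next $\eta$ units of time, whatever the controller does, these components, measured on the robots' own clocks, remain in

$$[w,w+3\eta]\subseteq[w,(1+\beta/4)w].$$

Start a hyperplane orthogonal to $e_1$ at the front face of the group's cube, and move it with speed $(1-\beta/2)w$. At closely spaced sampling times, give rate $1$ to members behind the hyperplane and rate $1-\beta$ to the others. Causality makes this a well-defined rate signal.

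A member behind the hyperplane gains on it at speed at least $\beta w/2$. A member ahead has speed at most $(1-3\beta/4)w$ and falls back. Choose the sampling interval so that the relative displacement in one interval is at most one. A member within distance one of the hyperplane at a sampling time then stays within that distance. Since

$$\beta w\eta/2\ge\beta^2v^2/(64p),$$

every member is within distance one after time $\eta$.

Each member has traveled $O(v^2)$. The group now lies in a slab of thickness two and width $O(v^2)$. By safety it has $O(v^{2p-2})$ members. ∎

**Lemma V.2.** If a $\beta$-safe controller has makespan $T$, then $\Psi\lesssim T$ for every job.

*Proof.* A robot of the job travels at least $D/8$ from rest, so $\tau(D)\lesssim T$.

Take $X=A$, and fix an occupied dyadic cube $Q$ of side $R\le D/16$. For a robot $i$ of the job that starts in $Q$, let $J_{i,R}$ be the interval from the first time that $\|y_i-a_i\|=R$ to the first time that $\|y_i-a_i\|=2R$ in the nominal run. For different dyadic $R$, these intervals lie in $[0,T]$ and do not overlap.

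A robot that has reached speed $v$ from rest has been displaced by at least $v^2/2$ during the preceding $v$ units of time. Hence its speed on $J_{i,R}$ satisfies $v^2\le8\sqrt p\,R$. During their intervals, all these robots lie in one cube of side $8\sqrt p\,R$.

For any $v>0$, apply Lemma V.1 to the speeds $v,2v,4v,\dots$ and integrate over $[0,T]$. The total distance covered during the intervals $J_{i,R}$ at speed at least $v$ is at most $CTR^p/v$.

The total distance covered during these intervals is at least $\mu(Q)R$. With $v=2CTR^{p-1}/\mu(Q)$, at least $\mu(Q)R/2$ of it is covered at speed below $v$. Thus

$$\sum_{a_i\in Q}|J_{i,R}|\ge\frac{\mu(Q)^2R^{2-p}}{4CT},$$

where the sum is over robots of the job. Sum this inequality over all dyadic subcubes of a cube $Q_1$ of side at most $D/16$. Each robot contributes at most $T$ to the left side, so

$$E(Q_1)\le4CT^2\mu(Q_1).$$

By (5), $\Lambda(A)\lesssim T^2$.

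For $B$, use the interval from the last time that $\|y_i-b_i\|=2R$ to the last time that $\|y_i-b_i\|=R$. The speed bound now follows from the displacement during the following $v$ units of time. The rest of the argument is the same. ∎

**Lemma V.3.** Every job can be carried out by a schedule of length $O(\Psi)$ that stays in $Q_0$ and parks $O(1)$ robots per site. The schedule is computable in time polynomial in $N$ and $D$.

This is proved in Section VI. The proof of the next lemma is in the appendix.

**Lemma V.4.**

1. Every job in $I_j$ satisfies $\Lambda(A)+\Lambda(B)\lesssim1+\lambda_j$.
2. Every schedule that takes the robots of $I_j$ from their starts to their goals has length at least $\sqrt{\lambda_j}$.

*Proof of Theorem V.1.* Fix a nonempty class $I_j$ and let $D=2^{j+2}$. Consider the $2^p$ grids of side $D$ shifted by vectors in $\{0,D/2\}^p$. Since $\|a_i-b_i\|<D/2$, at least one grid has $a_i$ and $b_i$ in the same cube. Assign robot $i$ to such a cube. This partitions $I_j$ into jobs. Let $\Psi_j$ be the largest of their values $\Psi$.

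Jobs of the same grid occupy disjoint cubes and can run simultaneously. By Lemma V.3, the class is delivered by a schedule of length $O(\Psi_j)$. The second part of Lemma V.4 then gives $\Phi_j\lesssim\Psi_j$, and the first part gives $\Psi_j\lesssim\Phi_j$. Statement 1 follows from Lemma V.2.

For statement 2, deliver the classes one after another. Apart from the robots of the current jobs, a site holds at most one waiting robot and one delivered robot. So a number of bays depending only on $p$ suffices, and Lemma IV.1 applies.

The remaining assertions follow from $\max_j\lambda_j\le\lambda\le\sum_j\lambda_j$. ∎

## VI. Parallel Composition of Transfers

We now prove Lemma V.3. The main task is to spread out an arbitrary set of robots. Treating one spatial scale after another can lose an unbounded factor, so transfers at many scales must run together.

**Lemma VI.1.** Let robots occupy distinct sites $X\subseteq Q_0$. A schedule in $Q_0$ of length $O(\tau(D)+\sqrt{\Lambda(X)})$, parking $O(1)$ robots per site, takes them to a placement that is $O(1+\mu(Q_0)D^{1-p})$-thin and has at most four robots per site.

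The proof occupies Subsections A to D. Throughout, $\mu$ counts initial sites. Write $\Lambda=\Lambda(X)$, and let $\Theta$ be the power of two with $\Lambda\le\Theta^2<4\Lambda$. Put $\gamma(Q)=\mu(Q)/R_Q^{p-1}$. Since $\gamma(Q)R_Q\le\Lambda$ and $\gamma(Q)\le R_Q$, we have $\gamma(Q)\le\Theta$.

### A. Stations

Let $g_0=\lfloor\log_2\gamma(Q_0)\rfloor$. For $g\ge g_0$, the *stations of generation $g$* are the maximal dyadic cubes with $\gamma\ge2^g$. Denote their union by $\Omega_g$. A station $S$ of generation $g$ satisfies

$$2^g\le\gamma(S)<2^{g+p}. \tag{6}$$

A cube can therefore be a station in at most $p$ generations. We regard these as different stations.

The stations form a tree with root $Q_0$, in which a parent contains its children and precedes them by one generation. A robot *belongs* to the stations that contain its initial site. It will visit them in order, from the deepest to the root.

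Give $S$ the weight $w(S)=2^gR_S\le\Lambda$. Let $H(S)$ be the total weight on the path from the root to $S$, including both ends. The *level* of $S$ is

$$\left\lfloor\frac{H(S)}{(4p+1)\Lambda}\right\rfloor.$$

A robot inherits $H$ and the level from its deepest station. Its *lag* at $S$ is its level minus the level of $S$. On passing to the parent, the lag increases by zero or one.

We claim that

$$\#\{\text{robots of }S\text{ with lag at least }k\}\le4^{1-k}\mu(S). \tag{7}$$

Indeed, summing over the robots of $S$ gives

$$\sum_i(H(i)-H(S))\le pE(S)\le p\Lambda\mu(S).$$

Consider the highest descendants $S'$ with $H(S')\ge H(S)+4p\Lambda$. They contain at most $\mu(S)/4$ robots in total, and each has $H(S')\le H(S)+(4p+1)\Lambda$. Repeating the argument inside them shows that at most $4^{-m}\mu(S)$ robots have $H(i)\ge H(S)+m(4p+1)\Lambda$. Taking $m=k-1$ proves (7) for $k\ge1$, and the case $k=0$ is trivial.

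### B. Platoons and Seats

Number the robots of each level in depth-first order of the dyadic tree, so that those from any dyadic cube are consecutive. Give robot number $m$ the *ticket* in $[0,1)$ obtained by reflecting the binary digits of $m$ about the binary point. A dyadic interval of length $2^{-n}$ corresponds to one residue class modulo $2^n$. Hence, if a dyadic cube contains $M$ robots of one level, at most $1+2^{-n}M$ of them have tickets in that interval.

Partition the robots of a station $S$ of generation $g$ into *platoons*:

- For each lag $k$ with $g-2k>0$, split the robots of that lag into $2^{g-2k}$ platoons, using equal dyadic intervals of tickets.
- Put all remaining robots in one further platoon.

Let $Q\subseteq S$ be a dyadic cube that either equals $S$ or is not contained in $\Omega_{g+1}$. Then $\mu(Q)<2^{g+p}R_Q^{p-1}$. At most $4^{2-k}\mu(Q)$ robots from $Q$ have lag at least $k$ at $S$. For $Q=S$ this follows from (7). Otherwise, robots from $Q$ with positive lag belong to children of $S$ contained in $Q$, and we apply (7) to those children. By the distribution of tickets,

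$$\text{each platoon of }S\text{ has }O(R_Q^{p-1})\text{ initial sites in }Q. \tag{8}$$

Next we give each robot of $S$ a *seat* in $S\setminus\Omega_{g+p+1}$. This set contains at least half of $S$, because the stations $Z\subseteq S$ of generation $g+p+1$ satisfy

$$\sum_ZR_Z^p\le R_S\sum_ZR_Z^{p-1}\le R_S\,2^{-g-p-1}\mu(S)\le R_S^p/2.$$

Apply Lemma IV.2 to uniformly random seats. The resources are the sites, and the pairs consisting of a platoon and a line parallel to $e_1$. By (8) and $\mu(S)\le R_S^p$, we obtain at most four seats of $S$ per site, and $O(1)$ seats of each platoon per line. In particular, the seats of a platoon are $O(1)$-thin.

To *serve* a robot at $S$ is to take it to its seat in $S$. Its source is its seat in the preceding child, or its initial site if $S$ is its deepest station.

The sources of a platoon are also $O(1)$-thin. To check this, let $Q\subseteq S$ be dyadic.

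- If $Q\not\subseteq\Omega_{g+1}$, each child lies inside $Q$ or is disjoint from it. A source is then in $Q$ exactly when the corresponding initial site is, and (8) applies.
- If $Q$ lies in a child, the value $g-2k$ of each robot is larger there by one or three. The platoon thus meets $O(1)$ platoons of that child, whose seats are $O(1)$-thin.

Fix an integer $K$ with $2^{p+2-K}\le\varepsilon$. All sources and seats of $S$ lie outside $\Omega_{g+p+2}$. So every dyadic cube containing one of them has $\gamma<2^{g+p+2}$ and is not contained in $\Omega_{g+K}$. It therefore satisfies (3) when $\mathcal Z$ is the family of stations of generation $g+K$. Lemma IV.3 gives the following property.

> **(S)** Any $F$ platoons of a station of side $R$ and generation $g$ can be served in length $O(\sqrt{FR}+R/V)$, in rounds of length $O(1+\tau(R/F))$, using only sites of the station outside $\Omega_{g+K}$.

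A site is used by at most $K$ stations, so $O(1)$ robots are parked there at any time. Two stations can compete for a site only if their generations differ by a number between $1$ and $K-1$.

### C. Early Service

Call the lag $k$ *early* at a station of side $R$ and generation $g$ if

$$2^{g-2k}>\max(1,R/V^2),$$

and *late* otherwise. A robot that is early at a station is early at all its preceding stations.

We run phases $k=0,1,2,\dots$ in succession. In phase $k$, every station at which $k$ is early is *active* and serves its robots of lag $k$. Only finitely many phases have an active station. We show that phase $k$ has length $O(\Theta_k)$, where $\Theta_k=2^{-k}\Theta$.

An active station $S$ of side $R$ has $2^{g-2k}$ platoons to serve. Allow each of them the time

$$\pi_g=2^{2k-g}\Theta_k,\qquad\text{so that}\qquad 1\le\pi_g\le\Theta_k/2.$$

Since $w(S)\le\Theta^2$ and $k$ is early,

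$$\frac R{\pi_g}=\frac{2^{-k}w(S)}{\Theta}\le\Theta_k,\qquad \frac RV\le\sqrt{2^{g-2k}R}\le\Theta_k. \tag{9}$$

Let $F_S$ be the least power of two that is at least $\max(1,R/\pi_g^2,R/(V\pi_g))$, and put $t_S=F_S\pi_g$. By (9), $F_S\le2^{g-2k}$. Moreover,

$$t_S\le2\left(\pi_g+\frac{2^{-k}w(S)}\Theta+\frac RV\right). \tag{10}$$

Group the platoons into *batches* of $F_S$, in ticket order. By (S), a batch is served in length $O(t_S)$, in rounds of length $O(\pi_g)$.

We assign time windows to the batches, working up the tree. Let $o_S$ be the least nonnegative multiple of $t_S$ such that

$$o_S\ge o_{S'}+t_{S'}+t_S$$

for all children $S'$ of the same level as $S$. These children are also active. Batch $m=0,1,\dots$ of $S$ receives the window

$$[o_S+mt_S,\ o_S+(m+1)t_S).$$

Every robot is at its source when its window opens. If its ticket is $\rho$ and it comes from a child $S'$ of the same level, its window there closes by $o_{S'}+\rho\Theta_k+t_{S'}$. Its window at $S$ opens no earlier than $o_S+\rho\Theta_k-t_S$. If it comes from a child of a different level, it was served there in phase $k-1$.

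By induction, $o_S+t_S$ is at most three times the largest sum of the values $t$ along a descending chain from $S$ within one level. Along such a chain:

- the periods $\pi_g$ sum to at most $\Theta_k$;
- the weights sum to at most $(4p+2)\Lambda$;
- the sides sum to at most $2pR_S$.

Hence (9) and (10) give $o_S\lesssim\Theta_k$. All windows close by time $O(\Theta_k)$.

It remains to separate competing stations. Let generation $g$ work only in the *slots*

$$\Big\{t:\ t/\pi_g \bmod 1\in\big[\tfrac12,\tfrac12+2^{-K-1}\big)\Big\}.$$

If $t$ lies in such a slot and $1\le m<K$, then $t/\pi_{g+m}=2^mt/\pi_g$ has fractional part less than $\frac12$. So competing generations have disjoint slots.

A window of $S$ contains $F_S$ slots, each of length $2^{-K-1}\pi_g$. Dilate all windows and slots by one sufficiently large constant. Then each slot is at least twice as long as any round of the batch, and the slots of a window total at least twice the length of the batch. The rounds can therefore be packed into the slots in order. This completes phase $k$. The phases together have length $O(\Theta)$.

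### D. Late Service

Finally, process the sides $R=1,2,4,\dots,D$ in order. Distinct cubes of side $R$ are disjoint and work simultaneously. The at most $p$ stations on one cube work in order of decreasing generation, so children always precede parents.

Each station serves all its late robots at once. They form $O(\max(1,R/V^2))$ platoons, so (S) gives length $O(\tau(R))$. The total is $O(\tau(D))$.

All robots are now at their seats in the root. The root has $O(1+\gamma(Q_0))$ platoons, each with $O(1)$-thin seats. This proves Lemma VI.1. ∎

*Proof of Lemma V.3.* Apply Lemma VI.1 to $A$, and separately to $B$ with robot $i$ placed at $b_i$. Both resulting placements are $F$-thin with $F\lesssim1+\Lambda(A)/D$. Lemma IV.3 with $\mathcal Z=\emptyset$ joins them in length $O(\tau(D)+\sqrt{\Lambda(A)})$. Run the schedule for $A$, then this transfer, and then the reversed schedule for $B$.

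The construction uses polynomially many counts, roundings and transfers, each of size polynomial in $N$ and $D$. ∎

## VII. Quadrocopter Applications

### A. Vehicle Models

The double integrator with $|u|\le1$ and $|\dot y|\le V$ satisfies Assumption III.1.

So does the rigid-body quadrocopter without drag, with $V=\infty$, provided that its inputs are bounded and hovering lies in the interior of the input limits. Bounded thrust gives bounded acceleration, which we normalize by rescaling time. For a hop in the direction $e$, take

$$y(t)=\ell\,\chi\!\left(\frac{t}{\kappa(1+\sqrt\ell)}\right)e$$

with constant yaw, where $\chi$ is a smooth monotone step from $0$ to $1$ on $[0,1]$. The derivatives of orders two to four are $O(\kappa^{-2})$, uniformly in $\ell$ and $\kappa\ge1$. By differential flatness [15], the required inputs are close to their hover values when $\kappa$ is large.

### B. Formations

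For upper bounds it is convenient to use the following consequence of (4):

$$\Lambda(X)\le\max_{x\in X}\sum_{Q\ni x}\mu(Q)R_Q^{2-p}. \tag{11}$$

**Corollary VII.1.** Under the hypotheses of Theorem V.1:

1. If the starts are pairwise at distance at least $s\ge1$, and so are the goals, then $T^*\lesssim\tau(d)+d\,s^{-p/2}$. This order is attained by a rigid translation.
2. Translating a solid cube of $N=n^p$ robots by $de_1$, with $d\ge4n$, takes
$$T^*\asymp\tau(d)+\sqrt{N\log(d/n)}\quad(p=2),\qquad T^*\asymp\tau(d)+N^{1/p}\quad(p\ge3).$$
3. If every cube of side $R\ge1$ contains $O(R^{p-1})$ starts and goals, then $T^*\asymp\tau(d)$ for every assignment of goals to robots.

*Proof.* In the first case, (11) gives $\Lambda\lesssim\log D+D^2s^{-p}$ for every job. In the third case it gives $\Lambda\lesssim D$. In both cases the resulting bounds for the classes sum geometrically.

For sharpness in the first case, translate by $de_1$ a lattice of spacing $\lceil s\rceil$ filling a cube of side $\lceil d/4\rceil$. A test function that equals one on the cube and decreases linearly to zero over distance $d/4$ gives $\lambda\gtrsim d^2s^{-p}$.

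In the second case, (11) gives $\Lambda\lesssim N\log(d/n)$ for $p=2$ and $\Lambda\lesssim n^2$ for $p\ge3$. For the lower bounds, take $\varphi=1$ on the starts. For $p=2$, let it decrease logarithmically to zero between distances $n$ and $d/2$ from their center, so that $\mathcal E(\varphi)\lesssim1/\log(d/n)$. For $p\ge3$, let it decrease linearly over distance $n$, so that $\mathcal E(\varphi)\lesssim n^{p-2}$. ∎

### C. Discussion

With exact timing, a translation along an axis is one simultaneous hop and takes time $O(\tau(d))$. The first part of the corollary therefore shows that, for $V=\infty$, the worst ratio between the $\beta$-safe optimum and the timed optimum has order $\sqrt d$. By Remark III.1, no enlargement of the library in [1] removes this gap while retaining its parallel composition.

The loss depends on the shape of the formation. By the third part, quadrocopters on a horizontal plane can be permuted arbitrarily, without a clock, in a constant multiple of the longest single-vehicle travel time.

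For comparable displacements, the order of $T^*$ is the same for every fixed $\beta$. Tolerating a one percent slowdown thus costs as much, up to a constant factor, as tolerating arbitrary delays. The constants in our construction are large and have not been optimized.

## VIII. Conclusion

For small inertial robots in open space with comparable displacements, the optimal makespan under uncertain timing is, up to constants, the travel time of one robot plus the square root of an eigenvalue. A policy that reserves straight segments and reacts only to completion events attains this order, and it can be computed without a product automaton. For arbitrary displacements our bounds differ by at most the number of displacement scales, up to a constant. Removing that factor and treating obstacles remain open.

## References

[1] M. Vukosavljev, Z. Kroeze, A. P. Schoellig, and M. E. Broucke, "A modular framework for motion planning using safe-by-design motion primitives," arXiv:1905.00495, 2019.

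[2] E. D. Demaine, S. P. Fekete, P. Keldenich, H. Meijer, and C. Scheffer, "Coordinated motion planning: Reconfiguring a swarm of labeled robots with bounded stretch," *SIAM J. Comput.*, vol. 48, 2019.

[3] T. Guo and J. Yu, "Sub-1.5 time-optimal multi-robot path planning on grids in polynomial time," arXiv:2201.08976, 2022.

[4] J. Kamm, A. Terpin, and R. D'Andrea, "Contact-based optimization for collision-free motion planning for a million robots," arXiv:2610.41548, 2026.

[5] J. Li, R. Zhang, and G. Zardini, "Real-time kinodynamic multi-agent motion planning," arXiv:2611.29548, 2026.

[6] W. Hönig, S. Kiesel, A. Tinka, J. W. Durham, and N. Ayanian, "Persistent and robust execution of MAPF schedules in warehouses," *IEEE Robot. Autom. Lett.*, vol. 4, 2019.

[7] K. Okumura, Y. Tamura, and X. Défago, "Time-independent planning for multiple moving agents," in *Proc. AAAI*, 2021.

[8] V. Sharma, M. Savchenko, E. Frazzoli, and P. G. Voulgaris, "Transfer time complexity of conflict-free vehicle routing with no communications," *Int. J. Robot. Res.*, vol. 26, 2007.

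[9] S. Shalev-Shwartz, S. Shammah, and A. Shashua, "On a formal model of safe and scalable self-driving cars," arXiv:1708.06374, 2017.

[10] R. Kerman and E. Sawyer, "The trace inequality and eigenvalue estimates for Schrödinger operators," *Ann. Inst. Fourier*, vol. 36, 1986.

[11] L. I. Hedberg and T. H. Wolff, "Thin sets in nonlinear potential theory," *Ann. Inst. Fourier*, vol. 33, 1983.

[12] F. John and L. Nirenberg, "On functions of bounded mean oscillation," *Comm. Pure Appl. Math.*, vol. 14, 1961.

[13] L. G. Valiant and G. J. Brebner, "Universal schemes for parallel communication," in *Proc. STOC*, 1981.

[14] R. M. Karp, F. T. Leighton, R. L. Rivest, C. D. Thompson, U. V. Vazirani, and V. V. Vazirani, "Global wire routing in two-dimensional arrays," *Algorithmica*, vol. 2, 1987.

[15] D. Mellinger and V. Kumar, "Minimum snap trajectory generation and control for quadrotors," in *Proc. ICRA*, 2011.

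## Appendix

*Proof of Lemma IV.3.* Take $\varepsilon=1/(8p(1+2^p))$. We route first on a line, then within one cube, and finally across scales.

**(a) One line.** Consider a line of $R'$ sites carrying $O(F)$ robots, with $O(1)$ sources and targets per site. Put $F'=\min(F,R')$, so that there are $O(F')$ robots. Cut the line into blocks of $\ell=\lceil R'/F'\rceil$ sites, and number the robots that travel to the right.

Robot $m$ crosses block $b$ in round $2m+b$, if its route requires this. In that round it moves to its target if the target is in block $b$, and otherwise to the first site of block $b+1$. Moves in the same round begin in blocks whose indices differ by at least two, so they reserve disjoint sites. Treat the robots traveling left in the same way.

There are $O(F')$ rounds, each of length $\tau(\ell)\lesssim1+\tau(R'/F)$. The total length is $O(\sqrt{FR'}+R'/V)$. Only sites between a robot's source and target are reserved, and $O(1)$ robots park at each site.

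**(b) One cube.** The *staircase* from $x$ to $z$ changes the coordinates $1,\dots,p$ in that order. Its $m$-th leg lies on the line

$$(z_1,\dots,z_{m-1},\ast,x_{m+1},\dots,x_p).$$

Let $Q'$ have side $R'$ and satisfy (3). Call $x\in Q'$ *good for $Q'$* if its staircases to at least three quarters of the sites of $Q'$ avoid $\bigcup\mathcal Z$. For independent uniform $x,z\in Q'$, each leg lies on a uniformly distributed line. So the staircase meets $\bigcup\mathcal Z$ with probability at most $p\varepsilon$. By Markov's inequality, at most a fraction $4p\varepsilon$ of $Q'$ is not good.

Suppose that two placements $(x_i)$ and $(x_i')$ consist of good sites, with $O(1)$ robots per site and $O(F)$ per line parallel to $e_1$. For each robot, at least half of the sites $z\in Q'$ have unobstructed staircases from both $x_i$ and $x_i'$. Choose $z$ uniformly among them. Route the robot along the first staircase and then backward along the second.

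In either placement, $O(F(R')^{m-1})$ robots have prescribed coordinates $m+1,\dots,p$. Each of them chooses prescribed values of $z_1,\dots,z_{m-1}$ with probability at most $2(R')^{1-m}$. Thus every line has expected load $O(F)$ in each leg. Similarly, the bound per site shows that $O((R')^m)$ robots can have their $m$-th corner at a given site, each with probability at most $2(R')^{-m}$. Thus every corner has expected load $O(1)$.

A route uses $O(p)$ lines and corners, so Lemma IV.2 selects routes that satisfy the same bounds. Execute the $2p$ legs in succession, applying (a) on all parallel lines at once. This joins the two placements in length $O(\sqrt{FR'}+R'/V)$.

**(c) All scales.** Let $Q_i^m$ be the dyadic cube of side $2^m$ that contains the source of robot $i$. By the choice of $\varepsilon$, at least half of its sites are good both for $Q_i^m$ and for $Q_i^{m+1}$. At the top scale only the first condition is required. In particular, for $m=0$ the source itself qualifies.

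For each $m$, apply Lemma IV.2 to the uniform distributions on these sites. A cube of side $2^m$ contains at most $F2^{m(p-1)}$ sources, and also at most $4\cdot2^{mp}$. We obtain sites $x_i^m\in Q_i^m$ with at most ten robots per site and, within each cube, at most $2F+2$ robots per line parallel to $e_1$. These bounds do not depend on $m$.

For $m=0,1,\dots$, use (b) in all cubes of side $2^{m+1}$ simultaneously to take the robots from $x_i^m$ to $x_i^{m+1}$. Make the same construction from the targets. Join the two top placements by (b), and then run the second construction in reverse. The total length is

$$O\Big(\sum_{2^m\le R}\big(\sqrt{F2^m}+2^m/V\big)\Big)=O(\sqrt{FR}+R/V).$$

The bounds on rounds and parking follow from (a). Every rounding has at most $R^p$ options per robot, so the construction takes polynomial time. ∎

*Proof of Lemma V.4.* For the first statement, take $X=A$; the case of $B$ is identical. Fix an occupied dyadic cube $Q_1$ of side at most $D/16$. With distances in the maximum norm, define

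$$\psi_Q(x)=\max\Big(0,1-\frac{\operatorname{dist}(x,Q)}{R_Q}\Big),\qquad \varphi=\sum_{Q\subseteq Q_1}\mu(Q)R_Q^{2-p}\psi_Q.$$

For the robots of the job that start in $Q_1$, we have $\varphi(b_i)=0$ and $\sum_i\varphi(a_i)\ge E(Q_1)$. By the Cauchy–Schwarz inequality,

$$\sum_{i\in I_j}(\varphi(a_i)-\varphi(b_i))^2\ge\frac{E(Q_1)^2}{\mu(Q_1)}. \tag{12}$$

Write $3Q$ and $7Q$ for concentric enlargements of $Q$. The term of $\varphi$ indexed by $Q$ changes by at most $\mu(Q)R_Q^{1-p}$ along an edge, and only along edges in $3Q$. Expand the square in $\mathcal E(\varphi)$ and order each pair of cubes by size. With $Q$ and $Q'$ ranging over dyadic subcubes of $Q_1$, this gives

$$
\begin{aligned}
\mathcal E(\varphi)&\lesssim\sum_Q\mu(Q)R_Q^{1-p}\sum_{\substack{R_{Q'}\le R_Q\\3Q'\cap3Q\ne\emptyset}}\mu(Q')R_{Q'}\\
&\lesssim\sum_QR_Q^{2-p}\mu(Q)\,\mu(7Q\cap Q_1)\ \lesssim\ E(Q_1).
\end{aligned}
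$$

The second step sums a geometric series over the sides $R_{Q'}$. The last step splits $7Q\cap Q_1$ into at most $7^p$ dyadic cubes of side $R_Q$ and uses $2st\le s^2+t^2$. Together with (12), this yields $E(Q_1)/\mu(Q_1)\lesssim\lambda_j$. Now apply (5).

For the second statement, fix $\varphi$ and a schedule of length $L$. While robot $i$ makes a move of length $\ell$ from $a$ to $a'$, put

$$r_i(t)=\frac{\varphi(a')-\varphi(a)}{\tau(\ell)},$$

and put $r_i(t)=0$ at other times. Since $\tau(\ell)^2\ge\ell$, the Cauchy–Schwarz inequality bounds $r_i(t)^2$ by the part of $\mathcal E(\varphi)$ on the reserved segment. Simultaneously reserved segments are disjoint, so $\sum_ir_i(t)^2\le\mathcal E(\varphi)$. Minkowski's inequality gives

$$\Big(\sum_{i\in I_j}(\varphi(b_i)-\varphi(a_i))^2\Big)^{1/2}\le\int_0^L\Big(\sum_{i\in I_j}r_i(t)^2\Big)^{1/2}dt\le L\sqrt{\mathcal E(\varphi)}.$$

Hence $\sqrt{\lambda_j}\le L$. ∎
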